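\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ds}{\textup{ds}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\title{Optimal Error Bounds and Optimal Designs\\ for Generalized Group Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the smallest error that any design and any estimator can achieve in high-dimensional regression over the unit ball of a generalized sparse-group norm. One formula covers every regularizer and every loss that respect the group structure, every sample size $n\le p/2$ and every noise level. One design, combined with a convex program, attains it in all cases. Without noise, the formula gives the Gelfand and Kolmogorov widths between any two mixed norms, whose polynomial order was known only for part of the exponents. We also show that suitably scaled Gaussian designs are nearly optimal for noiseless recovery when the group exponents are at most $2$, for arbitrary group sizes, weights and overlaps. When the group exponent exceeds $2$, well-conditioned Gaussian designs can lose a power of the dimension.
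\end{abstract}

\section{Introduction}

When a regression model has many more coefficients than observations, prior structure is usually expressed through a norm. The LASSO \cite{tib} favors few active features, the group LASSO \cite{yuanlin} and the $\ell_1/\ell_\infty$ penalty \cite{turlach} favor few active groups, and the sparse-group LASSO \cite{simon} favors both. Zhang \cite{zhang} placed these penalties in one family, an $\ell_1$ norm plus a weighted sum of group-wise $\ell_{\alpha_g}$ norms, and stated one error bound for the whole family under a Gaussian design. That paper has no lower bounds. It leaves open what the optimal universal bound is, how it depends on the exponents $\alpha_g$, and whether a Gaussian design can attain it.

For exactly double-sparse coefficients, the minimax rate is known from Cai, Zhang and Zhou \cite{czz} and Li, Zhang and Yin \cite{lzy}. That parameter set does not involve the exponents. They enter once we only assume that the regularizer of the true vector is bounded, and the optimal error then has a noise-free part, the Gelfand width of the unit ball. For the $\ell_1$ ball this width was found by Kashin \cite{kashin} and Garnaev and Gluskin \cite{gg}. Their theorem is the reason why Gaussian designs are regarded as optimal in compressed sensing \cite{donoho}.

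For group norms much less is known, even without the $\ell_1$ term. The systematic study of widths of mixed-norm balls $\ell_\gamma(\ell_\alpha)$ was begun by Galeev \cite{galeev}. In our notation, Vasil'eva \cite{vas13,vas24} settled the range $1<\alpha,\gamma\le2$. Dirksen and Ullrich \cite{du} treated several cases related to structured sparsity, among them the group LASSO ball with Euclidean loss. Malykhin and Ryutin \cite{mr17,mr25} characterized the exponents for which $p/2$ measurements reduce the error by only a constant factor. In doing so they found an exceptional range, where a combinatorial construction saves a power of the dimension, but they did not determine the order of the width there. Their survey in \cite{mr25} shows that the general problem is open. Random designs for weighted $\ell_q$ balls are studied in \cite{hps}.

This paper makes two contributions. The first is a formula for the optimal error, valid up to logarithmic factors for every pair of norms that respect the group structure (Theorem \ref{thm:main}). It includes the norms of \cite{zhang}, all mixed norms, and their sums and maxima. The second concerns Gaussian designs. They are nearly optimal for every $2$-concave regularizer, with no symmetry assumption (Theorem \ref{thm:concave}), and this covers all $\alpha_g\le2$. For $\alpha>2$ they can be polynomially suboptimal. For example, under the $\ell_1/\ell_\infty$ penalty with groups of size $b$, a standard Gaussian design needs about $b$ times more observations than necessary to reach a given coordinate-wise accuracy.

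\section{Preliminary}

\paragraph{Notation.}
Write $[m]=\{1,\dots,m\}$. Unless stated otherwise, the $p=Gb$ coordinates $(g,i)\in[G]\times[b]$ form $G$ groups of size $b$, and $x_{(g)}$ is the $g$th group of $x$. Throughout,
\[
1\le n\le p/2,\qquad \theta=n/p,\qquad L=\log_2(2p).
\]
The letter $C$ denotes absolute constants, and $\asymp$ means equality up to such constants. We write $A\lessapprox B$ if $A\le CL^CB$, and $A\approx B$ if this holds in both directions.

An \emph{$(s,k)$-set} is a set of coordinates that meets at most $s$ groups, in at most $k$ coordinates each. The vector $\one_{s,k}$ is the indicator of the first $k$ coordinates of the first $s$ groups. The pairs $(s,k)$ and $(t,l)$ always range over $[G]\times[b]$.

A norm is \emph{absolute} if it is invariant under sign changes. It is then monotone in the absolute values of the coordinates. It is \emph{group-symmetric} if it is also invariant under permutations of the groups and under permutations inside any one group. For such a norm we abbreviate $\Omega(s,k)=\Omega(\one_{s,k})$. The dual norm is $\Omega^*$. The main examples, with $1\le\alpha,\gamma\le\infty$, $0\le\tau\le1$ and $w>0$, are
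\[
\|x\|_{\gamma,\alpha}=\Big(\sum_{g=1}^G\|x_{(g)}\|_\alpha^\gamma\Big)^{1/\gamma},\qquad
\|x\|_\ds=\tau\|x\|_1+(1-\tau)w\|x\|_{1,\alpha}.
\]

\paragraph{Regression over a norm ball.}
We observe $y=X\beta^*+\varepsilon$, where $X\in\R^{n\times p}$, $\varepsilon\sim\mathcal N(0,\sigma^2I_n)$ and $\sigma\ge0$. Given two norms, a regularizer $\Omega$ and a loss $\Lambda$, the optimal error is
\[
\cE_n=\inf_X\ \inf_{\hat\beta}\ \sup_{\Omega(\beta^*)\le1}\E\,\Lambda(\hat\beta-\beta^*).
\]
The first infimum is over designs whose columns have Euclidean norm at most $\sqrt n$. Other radii are obtained by rescaling $\Omega$. The worst $\beta^*$ is chosen after the design is fixed, also when the design was drawn at random. Put
\[
\rad(X)=\sup\{\Lambda(h):\Omega(h)\le1,\ Xh=0\},\qquad c_n=\inf_{X\in\R^{n\times p}}\rad(X).
\]
If $Xh=0$, then $h$ and $-h$ cannot be distinguished, so every estimator has worst-case error at least $\rad(X)$. For $\sigma=0$ one has $c_n\le\cE_n\le2c_n$. The number $c_n$ is the Gelfand width of the unit ball of $\Omega$ in the norm $\Lambda$. It equals the Kolmogorov width of the unit ball of $\Lambda^*$ in the norm $\Omega^*$ \cite{pinkus}.

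\section{Group-symmetric norms and their backgrounds}

Let $\|z\|_{[k]}$ be the sum of the $k$ largest absolute entries of a vector $z$. For $x\in\R^p$ define
\[
\|x\|_{[s,k]}=\max_{S\text{ an }(s,k)\text{-set}}\ \sum_{j\in S}|x_j|,\qquad A_{s,k}(x)=\frac{\|x\|_{[s,k]}}{sk}.
\]
By a standard dyadic decomposition, these averages nearly determine every group-symmetric norm. All proofs are in the Supplement.

\begin{lemma}[Bounds]\label{lem:bounds}
Let $\Omega$ be group-symmetric. Then $A_{s,k}(x)$ and $\Omega(s,k)/(sk)$ are non-increasing in $s$ and in $k$, and
\begin{equation}\label{eq:bounds}
\max_{s,k}\Omega(s,k)A_{s,k}(x)\le\Omega(x)\le L^2\max_{s,k}\Omega(s,k)A_{s,k}(x).
\end{equation}
\end{lemma}

\begin{remark}
The $\epsilon q$-norm of \cite{zhang} with $q=1$ equals $\max_j\|z\|_{[j]}/(\epsilon+(1-\epsilon)j)$. For $\epsilon=k/(k+1)$ it is within a factor $2$ of $\|z\|_{[k]}$. Thus $\|\cdot\|_{[s,k]}$ is essentially an $\epsilon1$-norm applied twice, inside the groups and then across them.
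\end{remark}

The central quantity of this paper is
\begin{equation}\label{eq:phi}
\Phi(s,k)=\max_{t,l}\ a_\theta(s,k;t,l)\,\Omega(t,l),\qquad
a_\theta(s,k;t,l)=\min\Big\{\theta,\ \sqrt{\frac{\theta k}{l}},\ \sqrt{\frac{\theta sk}{tl}}\Big\}.
\end{equation}
It is the largest value of $\Omega(v)$ over the multiples $v$ of vectors $\one_{t,l}$ that satisfy
\begin{equation}\label{eq:three}
\|v\|_\infty\le\theta,\qquad \max_g\|v_{(g)}\|_2^2\le\theta k,\qquad \|v\|_2^2\le\theta sk .
\end{equation}
Informally, every design confuses some signal shaped like $\one_{s,k}$ with a weak \emph{background} obeying \eqref{eq:three}. A good design forces that background into the shape which $\Omega$ penalizes most.

\begin{lemma}[Mixed norms]\label{lem:mixed}
Let $\Omega=\|\cdot\|_{\gamma,\alpha}$ and $\chi=bsk/n$. Then $\Omega(s,k)+\Phi(s,k)\asymp s^{1/\gamma}k^{1/\alpha}+F_{\gamma,\alpha}(s,k)$, where
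\[
F_{\gamma,\alpha}(s,k)=\begin{cases}
\sqrt{\theta k}\ b^{1/\alpha-1/2}\,s^{1/\gamma}(G/s)^{(1/\gamma-1/2)_+},&\alpha\le2,\\[2pt]
\theta\,G^{1/\gamma}\min\{\chi^{1/\alpha},\chi^{1/\max(\gamma,2)}\},&\alpha>\max(\gamma,2),\\[2pt]
0,&2<\alpha\le\gamma.
\end{cases}
\]
\end{lemma}

\begin{remark}
Up to a factor $2$, $\Phi$ is additive in $\Omega$. For $\|\cdot\|_\ds$ one may therefore replace $\Phi$ by $\tau\sqrt{nsk}+(1-\tau)wF_{1,\alpha}(s,k)$ in the sum $\Omega+\Phi$.
\end{remark}

Our lower bounds rest on the next lemma. It is a version, with matrix weights, of the coherence-reducing reweighting of Cohen et al.\ \cite{cohen}. The proof optimizes a determinant, in the manner of Lewis \cite{lewis}.

\begin{lemma}[Block leverage]\label{lem:lev}
Let $X$ be any matrix with $n$ rows. Partition its columns into blocks $B$ and fix numbers $u_B\ge0$. There are symmetric matrices $0\preceq W\preceq I$ and $0\preceq\Pi\preceq I$, with $W$ block diagonal, such that
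\[
XW(I-\Pi)=0,\qquad \Tr\Pi\le n,\qquad \Pi_{BB}\preceq u_BI\ \text{ for all }B,\qquad \sum_Bu_B\Tr(I-W_{BB})\le n .
\]
\end{lemma}

\section{Convergence rates over norm balls}

The main result, Theorem \ref{thm:main}, follows from two statements about designs. The first takes the place of a restricted eigenvalue condition. It refers to no regularizer. For a finite set $\cU\subset\R^n$ write $|z|_\cU=\max_{u\in\cU}|\langle u,z\rangle|$.

\begin{theorem}\label{thm:design}
There are a matrix $X\in\R^{n\times p}$ with columns of norm at most $\sqrt n$, and a set $\cU$ of at most $CL^5p$ vectors of Euclidean norm at most $CL^{5/2}/\sqrt n$, such that for all $h\in\R^p$ and all $(s,k)$, $(t,l)$,
\begin{equation}\label{eq:design}
A_{s,k}(h)\le|Xh|_\cU+CL^9\,\frac{A_{t,l}(h)}{a_\theta(s,k;t,l)} .
\end{equation}
\end{theorem}

The design is a stack of layers. Each layer hashes the coordinates into cells and takes a few incoherent measurements of each cell. Hashing and expansion are familiar from sketching and sparse recovery \cite{cm,berinde}. The idea of making the coordinates of one group collide with many different groups appears in \cite{mr25}. Here we control the number of groups that are hit and the number of hits per group together, uniformly over all signals.

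The second statement shows that no design does substantially better.

\begin{theorem}\label{thm:kernel}
For every $X\in\R^{n\times p}$, every group-symmetric $\Omega$ and every $(s,k)$, there is $h\ne0$ with $Xh=0$ and
\[
\Omega(h)\le CL^3\big(\Omega(s,k)+\Phi(s,k)\big)A_{s,k}(h).
\]
\end{theorem}

The proof averages over sparse sign vectors, as in Gluskin \cite{gluskin}, after the design has been reweighted by Lemma \ref{lem:lev}. Together the two theorems give the optimal rate.

\begin{theorem}\label{thm:main}
Let $\Omega$ and $\Lambda$ be any group-symmetric norms, let $\sigma\ge0$, and put
\begin{equation}\label{eq:psi}
\Psi=\max_{s,k}\frac{\Lambda(s,k)}{\Omega(s,k)+\Phi(s,k)}+\max_{s,k}\Lambda(s,k)\min\Big\{\frac1{\Omega(s,k)},\frac{\sigma}{\sqrt n}\Big\}.
\end{equation}
Then
\[
\frac{\Psi}{CL^3}\le\cE_n\le CL^{11}\Psi .
\]
The upper bound is attained by the design of Theorem \ref{thm:design}, which depends only on $n,G,b$, and by the convex program
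\begin{equation}\label{eq:est}
\hat\beta\in\argmin\{|y-X\beta|_\cU:\ \Omega(\beta)\le1\},
\end{equation}
which depends on neither $\Lambda$ nor $\sigma$.
\end{theorem}

\begin{remark}
Program \eqref{eq:est} is a constrained relative of the Dantzig selector \cite{dantzig}. We have not optimized the powers of $L$, and we do not determine the exact logarithmic factors. They cannot be dropped altogether, because the width of the $\ell_1$ ball already contains one \cite{gg}.
\end{remark}

We turn to Gaussian designs. Call an absolute norm \emph{$2$-concave} if $\E\,\Omega(v)\le\Omega\big((\E v^2)^{1/2}\big)$ for every random vector $v$ with finitely many values, where powers and products of vectors are taken coordinate-wise. By Jensen's inequality this holds for
\[
\tau\|x\|_1+(1-\tau)\sum_gw_g\|x_{(g)}\|_{\alpha_g}\qquad\text{whenever all }\alpha_g\le2,
\]
even if the groups have unequal sizes or overlap.

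\begin{theorem}\label{thm:concave}
Let $\Omega$ and $\Lambda$ be absolute norms on $\R^p$, with $\Omega$ $2$-concave. For every $X\in\R^{n\times p}$ there are a set $S$ of at most $2n$ coordinates and a diagonal matrix $D$ with the following property. If $X'$ consists of the coordinate rows $e_j^\top$, $j\in S$, and $\lceil Cn\log(ep/n)\rceil$ independent $\mathcal N(0,D^2)$ rows, then with probability at least $1-2e^{-n}$,
\[
\rad(X')\le12\rad(X).
\]
If both norms are group-symmetric, one can take $S=\emptyset$ and $D=I$.
\end{theorem}

Without $2$-concavity the last assertion fails, because a Gaussian design spreads the background evenly over all coordinates.

\begin{proposition}\label{prop:gauss}
Let $\Omega,\Lambda$ be group-symmetric. Let $X$ have $n$ independent $\mathcal N(0,\Sigma)$ rows, where the condition number of $\Sigma$ is at most a fixed number $\kappa$. With probability tending to one as $p\to\infty$,
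\[
\rad(X)\ge\frac1{C\sqrt\kappa L}\max_{s,k}\frac{\Lambda(s,k)}{\Omega(s,k)+\sqrt{nsk}\ \Omega(G,b)/p}.
\]
\end{proposition}

For $sk\le n$, the second term in the denominator is the term $(t,l)=(G,b)$ of \eqref{eq:phi}.

\begin{remark}
We evaluate the rates in seven cases, using Lemma \ref{lem:mixed}. Cases (1) and (2) contain known rates. Cases (3), (4) and (6) separate optimal designs from Gaussian ones, where $X_{\rm Gauss}$ denotes a design as in Proposition \ref{prop:gauss}.
\end{remark}

\paragraph{(1). $\bm{\tau=1}$, Euclidean loss:}
Here $\cE_n\approx n^{-1/2}+\min\{1,\sigma^{1/2}n^{-1/4}\}$. Up to logarithms, the two terms are the width of \cite{kashin,gg} and the rate of \cite{rwy} for the $\ell_1$ ball.

\paragraph{(2). $\bm{\tau\in[0,1]}$, $\bm{\alpha\le2}$, loss $\bm{\ell_r}$ with $\bm{r\ge2}$:}
Up to constants, the first maximum in \eqref{eq:psi} is attained at $s=k=1$. Hence
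\[
c_n\approx\Big(\tau\sqrt n+(1-\tau)w\big(1+\sqrt n\,b^{1/\alpha-1}\big)\Big)^{-1}.
\]
For the group LASSO norm this is $\min\{1,\sqrt{b/n}\}$, in agreement with \cite{du}.

\paragraph{(3). $\bm{\tau=0}$, $\bm{\alpha>2}$, loss $\bm{\ell_\infty}$:}
For $w=1$ and $n\ge b$,
\[
\cE_n\approx\sqrt{\frac bn}+\min\Big\{1,\frac\sigma{\sqrt n}\Big\},\qquad
\rad(X_{\rm Gauss})\gtrapprox\min\Big\{1,\frac{b^{1-1/\alpha}}{\sqrt n}\Big\}.
\]
At bounded noise level, the Gaussian design thus loses a factor $b^{1-2/\alpha}$ in sample size.

\paragraph{(4). $\bm{\tau=0}$, $\bm{\alpha=\infty}$, error in the worst group:}
Let $w=1$, $n\ge b$ and $\Lambda(h)=\max_g\|h_{(g)}\|_1/b$. The pair $(s,k)=(1,b)$ is extremal, and
\[
c_n\approx\frac bn+\frac1{\sqrt n},\qquad \rad(X_{\rm Gauss})\gtrapprox\sqrt{\frac bn}.
\]
For $b\le n\le b^2$ the optimal error decays like $1/n$, so even the exponent of $n$ depends on the design.

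\paragraph{(5). All mixed norms:}
For $\Omega=\|\cdot\|_{\gamma,\alpha}$ and $\Lambda=\|\cdot\|_{r_1,r_2}$, uniformly in the four exponents in $[1,\infty]$,
\[
c_n\approx\max_{s,k}\frac{s^{1/r_1}k^{1/r_2}}{s^{1/\gamma}k^{1/\alpha}+F_{\gamma,\alpha}(s,k)} .
\]
By duality, this gives the Kolmogorov widths of all mixed-norm balls in all mixed norms up to logarithms. The exceptional range of \cite{mr25} is $2\le\gamma<\alpha$, $r_1>\gamma$, $r_2<\alpha$.

\paragraph{(6). A gap for Euclidean loss:}
Take $\Omega=\|\cdot\|_{3/2,\infty}$, $\Lambda=\|\cdot\|_2$, $b=G$ and $n=\lfloor G^{5/3}\rfloor$. The maximum in Case (5) is attained at $k=b$ and $s\asymp\sqrt G$, which gives $c_n\approx G^{5/12}$. Proposition \ref{prop:gauss} with $(s,k)=(1,b)$ gives $\rad(X_{\rm Gauss})\gtrapprox G^{1/2}$. So a random section of an unconditional convex body with transitive coordinate symmetries can have polynomially larger diameter than the best section.

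\paragraph{(7). Unequal groups:}
Consider the norm of \cite{zhang} with arbitrary sizes $p_g$ and exponents $\alpha_g$, weights $w_g\in[1/p,p]$, and an $\ell_r$ loss. Sort the groups into $K\le CL^3$ classes, inside which $p_g$ and $w_g$ vary by a factor at most $2$ and $1/\alpha_g$ varies by at most $1/L$. Let $\cE_n^{(j)}$ be the optimal error for class $j$ when all its groups are given the parameters of its smallest group. Restricting $\beta^*$ to this subproblem gives $\max_j\cE^{(j)}_n\le C\cE_n$. Covering each class by two copies of its subproblem and stacking the designs gives $\cE_{2Kn}\le C\sum_j\cE_n^{(j)}$. A subproblem with at most $n$ coordinates can be observed directly, and the proof of Theorem \ref{thm:main} then leaves only the second term of \eqref{eq:psi}. Thus the theorem covers these norms as well, up to logarithmic factors in the error and in $n$.

\section{Conclusion}

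Up to logarithms, the optimal error over a group-symmetric norm ball depends only on the values of the regularizer and the loss at the double-sparse vectors $\one_{s,k}$. The three constraints \eqref{eq:three} describe what no design can avoid, and one hashing design meets them for all norms at once. The exponent $\alpha=2$ marks the end of the range in which Gaussian designs are nearly optimal for every loss. The exact logarithmic factors, and hierarchies with more than two levels, are not settled here.

\newpage
\section*{Supplement}

The proofs follow the order of the statements. Two combinatorial lemmas used for Theorem \ref{thm:design} are proved at the end.

\begin{proof}[Proof of Lemma \ref{lem:bounds}]
The number $A_{s,k}(x)$ is the average of the $s$ largest of the numbers $\mu_g=\|x_{(g)}\|_{[k]}/k$. It is therefore non-increasing in $s$ and in $k$.

Choose a set $S$ attaining $\|x\|_{[s,k]}$, with exactly $k$ coordinates in each of $s$ groups. The permutation symmetries of $\Omega$ that preserve $S$ act transitively on it. Averaging the restriction of $|x|$ to $S$ over them gives the left side of \eqref{eq:bounds}. Applying this to $x=\one_{s,k}$ and a pair $(t,l)$ with $t\ge s$, $l\ge k$ gives
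\begin{equation}\label{eq:mono}
\frac{sk}{tl}\,\Omega(t,l)\le\Omega(s,k).
\end{equation}

For the right side, fix a power of two $k\le b$. In each group keep the entries whose rank in absolute value lies in $[k,2k)$. These are at most $\mu_g$ in absolute value. For a power of two $s\le G$, keep only the groups for which the rank of $\mu_g$ lies in $[s,2s)$. The resulting piece is supported on an $(s,k)$-set and its entries are bounded by $A_{s,k}(x)$. There are at most $L^2$ pieces, and they sum to $x$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mixed}]
Write $a=a_\theta(s,k;t,l)$ and $F=F_{\gamma,\alpha}(s,k)$, and recall that $\Omega(t,l)=t^{1/\gamma}l^{1/\alpha}$. If $t\ge s$, the middle term in the definition of $a$ is redundant.

Let $\alpha\le2$. The bound $a\le\sqrt{\theta k/l}\,\min\{1,\sqrt{s/t}\}$ gives $\Phi\le F$. Take $l=b$, with $t=G$ if $\gamma\le2$ and $t=s$ otherwise. Then $F=\sqrt{\theta sk/(tl)}\,\Omega(t,l)$. If $sk/(tl)\le\theta$, this equals $a\,\Omega(t,l)\le\Phi$. Otherwise it is at most $\Omega(s,k)$ by \eqref{eq:mono}.

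Let $\alpha>\max(\gamma,2)$. We have $a\le\theta\min\{1,\sqrt{\chi G/(tl)}\}$, with equality if $t\ge s$. For $q\in\{1/\alpha,1/\max(\gamma,2)\}$ we have $q\le1/2$ and $1/\alpha\le q\le1/\gamma$. Hence
\[
a\,\Omega(t,l)\le\theta(\chi G)^qt^{1/\gamma-q}l^{1/\alpha-q}\le\theta G^{1/\gamma}\chi^q,
\]
and so $\Phi\le F$. If $\chi>b$, then $F\le\theta(\chi/b)\Omega(G,b)=(sk/p)\Omega(G,b)\le\Omega(s,k)$. If $\chi\le b$, then $\Phi\ge F/2$ follows by choosing
\[
(t,l)=\begin{cases}(G,\lfloor\chi\rfloor),&\chi\ge1,\\ (G,1),&\chi<1,\ \gamma\le2,\\ (\lfloor\chi G\rfloor,1),&\chi<1,\ \gamma>2.\end{cases}
\]
In each case $t\ge s$, since $\chi G=sk/\theta\ge s$.

Let $2<\alpha\le\gamma$. A minimum is at most any weighted geometric mean, so
\[
a\le\min\Big\{1,\sqrt{\tfrac kl},\sqrt{\tfrac{sk}{tl}}\Big\}\le\Big(\frac kl\Big)^{1/\alpha-1/\gamma}\Big(\frac{sk}{tl}\Big)^{1/\gamma}=\frac{\Omega(s,k)}{\Omega(t,l)}.
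\]
Thus $\Phi\le\Omega(s,k)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lev}]
For $\delta>0$, minimize
\[
f(Q)=\log\det(\delta I+XQX^\top)-\sum_B(u_B+\delta)\log\det Q_{BB}
\]
over block diagonal matrices with $0\prec Q\preceq I$. A minimizer exists, because $f(Q)\to\infty$ as $Q$ becomes singular. At the minimizer put
\[
W=Q^{1/2},\qquad Y=XW,\qquad \Pi=Y^\top(\delta I+YY^\top)^{-1}Y .
\]
Then $0\preceq\Pi\preceq I$ and $\Tr\Pi\le n$. For a symmetric block diagonal matrix $H$,
\[
\frac{d}{dt}f\big(W(I+tH)W\big)\Big|_{t=0}=\Tr(H\Pi)-\sum_B(u_B+\delta)\Tr H_{BB}.
\]
This is nonnegative whenever the perturbation is feasible for small $t>0$. Every $H\preceq0$ is feasible, so $\Pi_{BB}\preceq(u_B+\delta)I$. The orthogonal projection $H$ onto the range of $I-W$ is also feasible, and $I-W\preceq H$. Hence
\[
\sum_Bu_B\Tr(I-W_{BB})\le\Tr(H\Pi)\le n .
\]
Finally, $XW(I-\Pi)=\delta(\delta I+YY^\top)^{-1}Y$ has operator norm at most $\sqrt\delta/2$. Any limit point of $(W,\Pi)$ as $\delta\to0$ has the required properties.
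\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:design}]
\emph{Reductions.} Pad $h$ with zeros so that $G$ and $b$ become powers of two. Round $s,k$ down and $t,l$ up to powers of two. This does not decrease $A_{s,k}(h)$, does not increase $A_{t,l}(h)$, and changes $a_\theta$ and $L$ by bounded factors. We may therefore assume that $G,b,s,k,t,l$ are powers of two.

Put $R=2L+1$, so that $2^R=8p^2$, and $J=L^3R^2$. Let $\vartheta$ be the largest number of the form $2^{-i}$ with $32J\vartheta\le\theta$. Then $a_\vartheta\ge a_\theta/(64J)$, so it suffices to prove
\begin{equation}\label{eq:goal}
A_{s,k}(h)\le|Xh|_\cU+CL^4A_{t,l}(h)/a_\vartheta(s,k;t,l).
\end{equation}
If $\vartheta<1/p$, this holds with $X=0$ and $\cU=\{0\}$, since $A_{s,k}(h)\le\|h\|_\infty\le pA_{t,l}(h)$. Assume $\vartheta\ge1/p$.

Write $\rho=tl/(sk)$, and call $(s,k,t,l)$ \emph{admissible} if $t\ge s$ and $\rho\ge1/\vartheta$. If $t<s$, replace $s$ by $t$. If then $\rho<1/\vartheta$, halve $s$ or $k$, or double $t$ or $l$, until $\rho=1/\vartheta$. This is possible because $\rho$ can be raised as far as $p$. These operations leave $a_\vartheta$ unchanged, and by Lemma \ref{lem:bounds} they only strengthen \eqref{eq:goal}. For admissible quadruples $a_\vartheta=\sqrt{\vartheta/\rho}$, and \eqref{eq:goal} reads
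\begin{equation}\label{eq:goal2}
\|h\|_{[s,k]}\le sk\,|Xh|_\cU+\frac{CL^4}{\sqrt{\vartheta\rho}}\,\|h\|_{[t,l]} .
\end{equation}

\emph{Construction.} We build $R^2$ layers for each of the at most $L^3$ triples $(k,l,t/s)$ that come from admissible quadruples. Put
\[
d=\max\{1,k/l\},\qquad\lambda=\max\{1,l/k\},\qquad m=\frac\rho\lambda=\frac t{sd}.
\]
Then $k\lambda/d=l$. Since $d=1$ or $\lambda=1$, the number $m$ equals $t/s$ or $\rho$. It is thus a power of two with $1\le m\le G$.

Take the $R$ partitions of $[b]$ into $k$ equal parts given by Lemma \ref{lem:part}. In each partition, color the parts with $d$ colors, $k/d$ parts per color, and cut every part into \emph{strips} of $\lambda$ coordinates. Take the maps $H_{c,r'}:[G]\to[32G/m]$, for $c\in[d]$ and $r'\in[R]$, given by Lemma \ref{lem:hash}.

The \emph{cells} of layer $(r,r')$ are the sets $H_{c,r'}^{-1}(v)\times P$, where $P$ is a strip of the $r$th partition, $c$ is its color, and $v\in[32G/m]$. There are $32p/\rho$ cells, some possibly empty, and they partition the coordinates. Give each cell $\vartheta\rho$ rows of its own. To each coordinate assign a unit column supported on the rows of its cell, so that distinct columns have inner product at most
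\[
\mu=2\sqrt{L/(\vartheta\rho)}
\]
in absolute value. Normalized random sign vectors do this with positive probability, by Hoeffding's inequality and a union bound. This defines a matrix $M$ with $32\vartheta p$ rows, and for every coordinate $j$,
\begin{equation}\label{eq:cell}
|h_j|\le|(M^\top Mh)_j|+\mu\sum_{j'\ne j\text{ in the cell of }j}|h_{j'}| .
\end{equation}

There are at most $J$ layers, with at most $n$ rows in total. Let $X$ be their stack, multiplied by $\sqrt{n/J}$ and completed with zero rows. Its columns have norm at most $\sqrt n$. Let $\cU$ consist of all columns of all layers, each placed in the rows of its layer and multiplied by $\sqrt{J/n}$. Then $|(M^\top Mh)_j|\le|Xh|_\cU$ for every layer $M$ and every $j$.

\emph{Verification of \eqref{eq:goal2}.} Put $z_g=\|h_{(g)}\|_{[l]}$, so that $\|z\|_{[t]}=\|h\|_{[t,l]}$. Consider an $(s,k)$-set $\bigcup_{g\in T}\{g\}\times I_g$ with $|T|\le s$. Split each $I_g$ among the $R$ partitions as in Lemma \ref{lem:part}. Let $I_{g,r,c}$ be the set of its points that are assigned to partition $r$ and have color $c$ there. These points lie in distinct parts. Their strips are therefore disjoint and cover at most $(k/d)\lambda=l$ elements of $[b]$.

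Let $D_{g,c}(z)$ be as in Lemma \ref{lem:hash}, and let $r'$ attain the minimum that defines it. Summing \eqref{eq:cell} in layer $(r,r')$ gives
\[
\sum_{i\in I_{g,r,c}}|h_{g,i}|\le|I_{g,r,c}|\,|Xh|_\cU+\mu D_{g,c}(z)+\mu z_g\,1_{\{\lambda>1\}} .
\]
The last term accounts for other coordinates of group $g$ in the same cell, of which there are none if $\lambda=1$.

Now sum over $g\in T$, $c\in[d]$ and $r\in[R]$. There are at most $sd=t/m\le G/m$ pairs $(g,c)$, so Lemma \ref{lem:hash} gives $\sum_{g,c}D_{g,c}(z)\le CL^2\|z\|_{[t]}$. If $\lambda>1$, then $d=1$, and $\sum_{g\in T}z_g\le\|z\|_{[t]}$ because $s\le t$. The total is at most $sk|Xh|_\cU+C\mu RL^2\|h\|_{[t,l]}$, which proves \eqref{eq:goal2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:kernel}]
Let $K=\max\{A_{s,k}(h):Xh=0,\ \Omega(h)=1\}$. We bound $K$ from below.

Divide each group into $\lceil b/k\rceil$ blocks of size at most $k$. Apply Lemma \ref{lem:lev} with all $u_B$ equal to $u=4\theta$. Then $\Tr W\ge3p/4$ and $\Tr(W\Pi)\le n\le p/2$.

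Independently for each group, with probability $s/G$, activate one of its blocks chosen uniformly. Each block is then active with the same probability $\pi\in[sk/(2p),sk/p]$. Let $\xi$ have independent random signs on the active blocks and zeros elsewhere, so that $\E\xi\xi^\top=\pi I$. Put $M=W\Pi$ and $h=W\xi-M\xi$. Then $Xh=0$ and
\[
\E\langle\xi,h\rangle=\pi\Tr(W-W\Pi)\ge sk/8 .
\]
Let $N$ be the number of active blocks and $Z=1+N/s$, so that $\E Z^2\le5$. The active coordinates can be covered by at most $Z$ sets, each of them an $(s,k)$-set. Hence $\langle\xi,h\rangle\le Z\,sk\,K\,\Omega(h)$, and by Cauchy--Schwarz
\begin{equation}\label{eq:K}
1\le8\sqrt5\,K\,\big(\E\,\Omega(h)^2\big)^{1/2}.
\end{equation}

Suppose that each coordinate $v_j$ of a random vector is a linear combination of independent signs, with variance $\zeta_j^2$. Hoeffding's inequality gives $\E\max_j(v_j/\zeta_j)^2\le CL$, with $0/0=0$. By monotonicity,
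\begin{equation}\label{eq:subg}
\E\,\Omega(v)^2\le CL\,\Omega(\zeta)^2 .
\end{equation}
We apply this conditionally on the active blocks. The coordinates of $W\xi$ have conditional variance at most $1$ and vanish outside the active blocks. Therefore $\E\,\Omega(W\xi)^2\le CL\,\Omega(s,k)^2\,\E Z^2$.

For $M\xi$ the conditional variances are $\zeta_j^2=\sum_{B\text{ active}}\|M_{jB}\|_2^2$. Since $\Pi\succeq0$, every block of $\Pi$ satisfies $\|\Pi_{B'B}\|_{\rm op}^2\le\|\Pi_{B'B'}\|_{\rm op}\|\Pi_{BB}\|_{\rm op}\le u^2$. As $W$ is a block diagonal contraction and $\Pi^2\preceq\Pi$,
\[
\|M_{jB}\|_2^2\le u^2,\qquad \|M_{j\cdot}\|_2^2\le(W\Pi W)_{jj}\le u,\qquad \|M_{\cdot j}\|_2^2\le\Pi_{jj}\le u .
\]
Each quantity in the following table is a sum of $G$ independent nonnegative terms, one for each group. The three bounds above give the entries, and $\bar u=\max\{u,sk/p\}$.
\[
\begin{array}{c|c|c|c}
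\text{sum}&\text{bound on each term}&\text{bound on the mean}&\text{normalizer}\\ \hline
\zeta_j^2&u^2&\pi u&\bar u^2\\
\|\zeta_{(g)}\|_2^2&ku&\pi bu&ku\\
\|\zeta\|_2^2&ku&\pi pu&sku
\end{array}
\]
After division by its normalizer, each sum $Y$ has terms in $[0,1]$ and mean at most $1$, so $\E e^Y\le e^{e-1}$. The maximum $\Xi$ of these $p+G+1$ normalized sums thus satisfies $\E\,\Xi\le CL$. By Cauchy--Schwarz, for all $(t,l)$,
\[
A_{t,l}(\zeta)\le\sqrt\Xi\,\min\Big\{\bar u,\sqrt{\frac{uk}l},\sqrt{\frac{usk}{tl}}\Big\}\le\sqrt\Xi\,\max\Big\{4a_\theta(s,k;t,l),\frac{sk}p\Big\}.
\]
By \eqref{eq:mono}, $(sk/p)\Omega(t,l)\le(sk/p)\Omega(G,b)\le\Omega(s,k)$. Lemma \ref{lem:bounds} now gives
\[
\Omega(\zeta)\le4L^2\sqrt\Xi\,\big(\Omega(s,k)+\Phi(s,k)\big).
\]
With \eqref{eq:subg} we obtain $\E\,\Omega(h)^2\le CL^6(\Omega(s,k)+\Phi(s,k))^2$. Inserting this in \eqref{eq:K} completes the proof.
\end{proof}

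\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Upper bound.} Let $h=\hat\beta-\beta^*$. Since $\beta^*$ is feasible in \eqref{eq:est}, we have $\Omega(h)\le2$ and $|Xh|_\cU\le2|\varepsilon|_\cU$. By the Gaussian maximal inequality, $|\varepsilon|_\cU=Y\sigma/\sqrt n$ with $\E Y\le CL^3$. By Lemma \ref{lem:bounds}, $A_{t,l}(h)\le2/\Omega(t,l)$ for all $(t,l)$. Use this for $(s,k)$ itself, and in \eqref{eq:design} for the pair $(t,l)$ that attains $\Phi(s,k)$. We get
\[
A_{s,k}(h)\le\min\Big\{\frac2{\Omega(s,k)},\ \frac{CL^9}{\Phi(s,k)}+\frac{2Y\sigma}{\sqrt n}\Big\}.
\]
For nonnegative numbers, $\min\{x,x'+x''\}\le\min\{x,x'\}+\min\{x,x''\}$. Lemma \ref{lem:bounds} applied to $\Lambda$ therefore gives $\Lambda(h)\le CL^2(L^9+Y)\Psi$. Now take expectations.

\emph{Lower bound.} Fix a design and a pair $(s,k)$. Theorem \ref{thm:kernel} and Lemma \ref{lem:bounds} give
\[
\rad(X)\ge\frac{\Lambda(s,k)}{CL^3(\Omega(s,k)+\Phi(s,k))},
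\]
which accounts for the first term of $\Psi$. For the second term let $\sigma>0$ and use Assouad's argument. Put $\delta=\min\{1/\Omega(s,k),\sigma/(2\sqrt n)\}$, and let $\beta^*$ be $\delta\one_{s,k}$ with independent random signs. Flipping one sign moves $X\beta^*$ by at most $\sigma$ in Euclidean norm. It therefore moves the law of $y$ by at most $1/2$ in total variation. Hence every estimator has $\E|\hat\beta_j-\beta_j^*|\ge\delta/2$ for each $j$ in the support. By Lemma \ref{lem:bounds}, $\E\,\Lambda(\hat\beta-\beta^*)\ge\Lambda(s,k)\delta/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:concave}]
We combine Lemma \ref{lem:lev} with a minimax argument of the kind used in factorization theory \cite{maurey}. Rescale $\Lambda$ so that $\rad(X)=1$, and let
\[
\mathcal P=\{(x,f)\in\R_+^p\times\R^p_+:\ \Omega(x)\le1,\ \Lambda^*(f)\le1/12,\ \langle x,f\rangle=1\}.
\]
If $\Omega(h)\le1$ and $\Lambda(h)\ge12$, then $(|h|,f)\in\mathcal P$ for some $f$. So we may assume that $\mathcal P$ is nonempty. Define the compact sets
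\[
\mathcal C=\operatorname{conv}\{(x^2,xf):(x,f)\in\mathcal P\},\qquad
\mathcal D=\{d^2:d\ge0,\ \Omega^*(d)\le1\},
\]
and $\mathcal Z=\{z\in[0,1]^p:\sum_jz_j\le n\}$.

The set $\mathcal D$ is convex. To see this, let $d\ge0$ be a finitely valued random element of the dual ball, and put $\bar d=(\E d^2)^{1/2}$. For $x\ge0$ put $v=xd/\bar d$, with $0/0=0$. Then $\E v^2\le x^2$, so $\langle\bar d,x\rangle=\E\langle d,v\rangle\le\E\,\Omega(v)\le\Omega(x)$. Thus $\Omega^*(\bar d)\le1$.

We claim that for each $(\mu,\nu)\in\mathcal C$ there are $d^2\in\mathcal D$ and $z\in\mathcal Z$ with
\begin{equation}\label{eq:mm}
\frac n{12}\langle d^2,\mu\rangle+\langle z,\nu\rangle\ge\frac7{12}.
\end{equation}
Write $(\mu,\nu)=\E(x^2,xf)$ for a finitely valued random pair in $\mathcal P$. Multiply $x$ and $f$ by one common vector of independent random signs. Then $\E xx^\top=\diag\mu$, $\E xf^\top=\diag\nu$ and $\sum_j\nu_j=1$. Discard the coordinates with $\mu_j=0$, on which $x$ and $\nu$ vanish, and put $\Delta=\diag\sqrt\mu$.

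Apply Lemma \ref{lem:lev} to $X\Delta$, with singleton blocks and $u_j=4n\nu_j$. Put $v=\Delta W\Pi\Delta^{-1}x$ and $h=Wx-v$. Then $Xh=0$, and $\E v_j^2\le\mu_j\Pi_{jj}\le4n\mu_j\nu_j$. Let $z\in\mathcal Z$ be the diagonal of $\Pi$. Since $\sum_j\nu_j(1-W_{jj})\le1/4$,
\[
\E\langle f,h\rangle=\sum_j\nu_jW_{jj}(1-\Pi_{jj})\ge\frac34-\langle z,\nu\rangle .
\]
Choose $d\ge0$ in the dual ball with $\Omega(\sqrt{\mu\nu})=\langle d,\sqrt{\mu\nu}\rangle$. By Cauchy--Schwarz this is at most $\langle d^2,\mu\rangle^{1/2}$. Using $\Lambda(h)\le\Omega(h)$ and $2$-concavity,
\[
12\,\E\langle f,h\rangle\le\E\,\Omega(h)\le1+2\sqrt n\,\Omega(\sqrt{\mu\nu})\le2+n\langle d^2,\mu\rangle .
\]
The last two displays prove \eqref{eq:mm}.

By von Neumann's minimax theorem, one pair $(d^2,z)\in\mathcal D\times\mathcal Z$ satisfies \eqref{eq:mm} on all of $\mathcal C$. Put $D=\diag d$ and $S=\{j:z_j>1/2\}$, so that $|S|\le2n$. Suppose that $\Omega(h)\le1$, $\Lambda(h)\ge12$ and $h_S=0$, and take $(|h|,f)\in\mathcal P$. Then $\langle z,|h|f\rangle\le1/2$, and \eqref{eq:mm} gives
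\begin{equation}\label{eq:Dh}
\|Dh\|_2\ge n^{-1/2},\qquad\text{while}\qquad\|Dh\|_1\le\Omega^*(d)\,\Omega(h)\le1 .
\end{equation}
We use the Kashin--Garnaev--Gluskin theorem \cite{kashin,gg} in the following form (see \cite[Chapters 9--10]{fr}). If $\Gamma$ is a standard Gaussian matrix with $p$ columns and $\lceil Cn\log(ep/n)\rceil$ rows, then with probability at least $1-2e^{-n}$ every $x\in\ker\Gamma$ satisfies $\|x\|_2\le\|x\|_1/(2\sqrt n)$. On this event, \eqref{eq:Dh} implies $\Gamma Dh\ne0$. Hence $\rad(X')\le12$.

If both norms are group-symmetric, average $(d^2,z)$ over the permutation symmetries. This preserves \eqref{eq:mm} and makes both vectors constant. Then $z_j\le n/p\le1/2$, so $S=\emptyset$. By \eqref{eq:mm}, $D$ is a nonzero multiple of $I$, and rescaling it does not change the kernel.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gauss}]
Fix a maximizing pair $(s,k)$. Let $x=\one_{s,k}$, $z=\Sigma^{1/2}x$ and $X=\Gamma\Sigma^{1/2}$, with $\Gamma$ standard Gaussian. By rotation invariance, the orthogonal projection of $z$ onto $\ker\Gamma$ equals
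\[
\phi z+\sqrt{\phi(1-\phi)}\,\|z\|_2\,\omega .
\]
Here $\omega$ is uniform on the unit sphere of $z^\perp$, and $(1-\phi)/\phi$ is distributed as a ratio of independent chi-squared variables with $n$ and $p-n$ degrees of freedom. Hence
\[
h=x+v\in\ker X,\qquad v=\sqrt{(1-\phi)/\phi}\ \|z\|_2\,\Sigma^{-1/2}\omega .
\]
With probability tending to one, $(1-\phi)/\phi\le CL\theta$ and $|\langle\Sigma^{-1/2}u,\omega\rangle|\le C\sqrt{L/p}\,\|\Sigma^{-1/2}u\|_2$ for each of the $p+1$ vectors $u\in\{e_1,\dots,e_p,x\}$. On this event, for large $p$,
\[
\|v\|_\infty\le CL\sqrt{\kappa nsk}/p,\qquad|\langle x,v\rangle|\le CL\,sk\sqrt{\kappa n}/p\le sk/2 .
\]
The second bound gives $A_{s,k}(h)\ge1/2$, and so $\Lambda(h)\ge\Lambda(s,k)/2$. The claim follows from the first bound and $\Omega(h)\le\Omega(s,k)+\|v\|_\infty\Omega(G,b)$.
\end{proof}

In the last two lemmas, $G$ and $b$ are powers of two and $R=2L+1\ge5$, so that $2^R=8p^2$.

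\begin{lemma}\label{lem:part}
Let $k$ divide $b$. There are $R$ partitions of $[b]$, each into $k$ parts of equal size, with the following property. Every $I\subseteq[b]$ with $|I|\le k$ is a disjoint union $I^1\cup\dots\cup I^R$, where $I^r$ meets each part of the $r$th partition at most once.
\end{lemma}

\begin{proof}
Choose the partitions independently and uniformly, with labeled parts. We must match the points of $I$ to distinct parts containing them. If Hall's condition fails, then for some $j\le k$ there are $j$ points and a list of $j$ parts that includes every part containing one of these points. Fix the points and the list, and let $j_r$ of the listed parts belong to partition $r$. By the inequality of arithmetic and geometric means, this event has probability at most
\[
\prod_r(j_r/k)^j\le\big(j/(Rk)\big)^{Rj}\le R^{-Rj}.
\]
There are at most $(bRk)^j\le(Rp^2)^j$ choices, and $R^{R-1}\ge4p^2$. The failure probability is thus at most $\sum_{j\ge1}4^{-j}<1$.
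\end{proof}

\begin{lemma}\label{lem:hash}
Let $m\le G$ and $d\le b$ be powers of two. There are maps $H_{c,r}:[G]\to[32G/m]$, for $c\in[d]$ and $r\in[R]$, with the following property. For $z\in\R^G_+$ put
\[
N_{g,c,r}=\{g'\ne g:H_{c,r}(g')=H_{c,r}(g)\},\qquad D_{g,c}(z)=\min_{r\in[R]}\sum_{g'\in N_{g,c,r}}z_{g'} .
\]
Then for every $z$ and every integer $1\le\nu\le G/m$, the sum of $D_{g,c}(z)$ over any $\nu$ pairs $(g,c)$ is at most $CL^2\|z\|_{[\nu m]}$.
\end{lemma}

\begin{proof}
Choose all values $H_{c,r}(g)$ independently and uniformly. We first show that the following two properties hold together with positive probability.
\begin{enumerate}
\item[(a)] Every fiber of every $H_{c,r}$ has at most $Rm$ elements.
\item[(b)] Let $1\le j\le G/m$, let $S$ be a set of $j$ pairs $(g,c)$, and let $T$ be a set of at most $j$ groups. Then $N_{g,c,r}\cap T=\emptyset$ for some $(g,c)\in S$ and some $r$.
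\end{enumerate}
The size of a fiber is binomial with mean $m/32$. It exceeds $Rm$ with probability at most $(e/(32R))^{Rm}\le32^{-R}$. There are at most $32pR\le8^R$ fibers, so (a) fails with probability less than $1/2$.

For (b), fix $S$, $T$ and $r$, and let $S_c=\{g:(g,c)\in S\}$. For each $c$, reveal the values of $H_{c,r}$ one at a time, first on $T\setminus S_c$ and then on $S_c$. Suppose that $N_{g,c,r}$ meets $T$ for all $(g,c)\in S$. Then each element of $S_c$ shares its value with another element of $T\cup S_c$. So at least half of the $j$ values revealed on the sets $S_c$ repeat an earlier value of the same map. Given the past, each does so with probability at most $2j/(32G/m)\le1/16$. The event therefore has probability at most $2^j16^{-j/2}=2^{-j}$, and it occurs for all $r$ with probability at most $2^{-Rj}$. There are at most $p^{2j}$ choices of $S$ and nonempty $T$. Hence (b) fails with probability at most $\sum_{j\ge1}8^{-j}<1/2$.

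Fix maps satisfying (a) and (b). We split $z$ by thresholding, as in the $\epsilon$-decomposition of \cite{zhang}. Let $\zeta=\|z\|_{[\nu m]}/(\nu m)$ and $z'=(z-\zeta)_+$. At most $\nu m$ entries of $z$ exceed $\zeta$, so $\|z'\|_1\le\|z\|_{[\nu m]}$. By (a),
\[
D_{g,c}(z)\le D_{g,c}(z')+Rm\zeta .
\]

We claim that for $j\le\nu$, the $j$th largest of the numbers $D_{g,c}(z')$ is at most $R\|z'\|_1/j$. Otherwise, let $S$ consist of $j$ pairs that exceed this bound. Let $T$ consist of $j$ independent draws from the distribution $z'/\|z'\|_1$. Each of the $jR$ sets $N_{g,c,r}$ with $(g,c)\in S$ has mass greater than $R/j$, so $T$ misses it with probability at most $e^{-R}$. Since $jRe^{-R}<1$, some $T$ meets all of these sets, contradicting (b).

The sum over any $\nu$ pairs is therefore at most
\[
R\|z'\|_1\sum_{j\le\nu}\frac1j+\nu Rm\zeta\le R(2+\log p)\|z\|_{[\nu m]} .\qedhere
\]
\end{proof}

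\end{document}
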